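# On the limits of decomposition-based block preconditioning for half-quadratic restoration of motion-blurred images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each Newton step in half-quadratic image restoration requires the solution of a symmetric positive definite block system. It can be preconditioned by approximating the Schur complement in one of its two block decompositions. We study how far this approach can go for uniform motion blur of fixed length along an image axis. Let $N$ be the number of pixels, $\kappa$ the ratio of the extreme regularization weights, and $\varepsilon$ the relative error. For periodic boundary conditions and blur length four, we construct for each decomposition a system on which every FFT-based approximation needs $\Omega(\min\{\sqrt\kappa\log(1/\varepsilon),\sqrt N\})$ conjugate gradient iterations, when $\kappa$ is large and $\varepsilon$ is small. We then construct a randomized approximation whose quality and cost do not depend on the weights. For a fixed regularization parameter and in exact arithmetic, it attains root-mean-square relative error $\varepsilon$ in the energy norm in $O(N\log^4N\log(1/\varepsilon))$ operations. With Strassen's multiplication the count is $O(N\log(1/\varepsilon))$, which is of optimal order in $N$.

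*Keywords:* Half-quadratic regularization; Image restoration; Motion blur; Matrix decomposition; Preconditioner; Lower bound

## 1. Introduction

In image restoration, an $n\times n$ image $\mathbf x\in\mathbb R^N$, $N=n^2$, is to be estimated from an observation $\mathbf b=A\mathbf x+\boldsymbol\eta$, where $A$ is a blur matrix and $\boldsymbol\eta$ is noise. An edge-preserving estimate is obtained by minimizing $\|A\mathbf x-\mathbf b\|^2+\beta\sum_i\phi((G\mathbf x)_i)$. Here $G$ is a difference matrix, $\phi$ is a convex potential and $\beta>0$. The additive half-quadratic formulation [2,3] writes $\phi(t)=\min_v\{\frac12(t-v)^2+\psi(v)\}$ and minimizes

$$\|A\mathbf x-\mathbf b\|^2+\beta\sum_i\Big(\tfrac12\big((G\mathbf x)_i-v_i\big)^2+\psi(v_i)\Big).$$

The Newton equation for this function is

$$H\mathbf d=\mathbf r,\qquad H=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{bmatrix}=\begin{bmatrix}2A^TA+\beta G^TG&-\beta G^T\\-\beta G&\beta(I+\Psi)\end{bmatrix},\tag{1.1}$$

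where $\Psi=\operatorname{diag}(\psi''(v_i))\succeq0$. We assume throughout that $H$ is positive definite; see [1, Theorem 1.1]. The Schur complement of $H_{22}$ is

$$S=2A^TA+\beta G^TWG,\qquad W=\Psi(I+\Psi)^{-1}.\tag{1.2}$$

The diagonal entries of $W$, called the *weights*, lie in $[0,1)$. They are small across edges of the image, so the ratio $\kappa$ of the largest weight to the smallest can be very large.

Bai, Huang and Ng [4] solved (1.1) by the preconditioned conjugate gradient (PCG) method with a block SSOR preconditioner. Huang and Lu [1] derived two preconditioners from block decompositions of $H$ and bounded the spectra of the preconditioned matrices. Related preconditioners appear in [5,6]. We ask how much can be gained by improving the approximation of the Schur complement.

Two general bounds are known. With periodic boundary conditions, replacing $W$ by a multiple of $I$ gives $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, each using the fast Fourier transform (FFT). For a blur of fixed support, nested dissection [7,8] takes $O(N^{\tau/2})$ operations if matrices of order $t$ are multiplied in $O(t^\tau)$ operations, $\tau>2$. This is $O(N^{3/2})$ with ordinary multiplication, and $N^{9/8+o(1)}$ with the exponent announced in [9]. Nearly linear solvers exist for diagonally dominant systems [10], but $S$ need not be diagonally dominant, and some slightly larger classes are as hard as general systems [11].

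This paper makes two contributions.

* Theorem 2.1 shows that FFT-based approximations cannot improve the order $\sqrt\kappa\log(1/\varepsilon)$ within the first $n/2$ iterations, even when chosen with full knowledge of the system. For a periodic motion blur of length four, they can require $\Omega(N^{3/2})$ operations to reach a fixed accuracy.
* Theorem 3.1 gives a randomized approximation for a class of blurs that includes uniform motion blur of any fixed length along an axis. For fixed $\beta$ and arbitrary weights, its cost for this blur is $O(N\log^4N)$ exact arithmetic operations per digit of accuracy. With Strassen's multiplication the cost is $O(N)$.

The lower bound carries the classical tridiagonal example for first-order methods [12] into the Fourier basis. Earlier negative results on circulant-type preconditioners concern eigenvalue clustering for multilevel matrices [13]. The matrix–vector lower bounds of [14] do not allow a preconditioner chosen from the matrix.

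The construction also builds on known ideas. Compression of separators in nested dissection is used in [15,16], local spectral spaces in [17,18], randomly shifted dissections in [19], and iterated random projections in [20]. The standard bounds on the dimensions of local spaces [17,21] rely on ellipticity in every direction, whereas motion blur controls the image only along one direction. The main new tool is Lemma 5.2, which obtains a dimension bound from this weaker information.

The lower bound is proved in Section 2. Section 3 describes the new preconditioner, Section 4 gives its spectral analysis, and Section 5 bounds its cost. Section 6 contains concluding remarks.

## 2. A lower bound for FFT-based block preconditioners

Put

$$U_1=\begin{bmatrix}I&H_{12}H_{22}^{-1}\\0&I\end{bmatrix},\qquad U_2=\begin{bmatrix}I&0\\H_{21}H_{11}^{-1}&I\end{bmatrix}.$$

The two block decompositions of $H$ lead to the preconditioners

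$$P_1=U_1\operatorname{diag}(\widehat S_1,H_{22})U_1^T,\qquad P_2=U_2\operatorname{diag}(H_{11},\widehat S_2)U_2^T,\tag{2.1}$$

with $\widehat S_1,\widehat S_2$ symmetric positive definite. They equal $H$ when $\widehat S_1=S$ and $\widehat S_2=H_{22}-H_{21}H_{11}^{-1}H_{12}$. We write $\|x\|_B^2=x^TBx$.

In this section the boundary conditions are periodic, and $G$ consists of the horizontal and vertical first differences. We call $P_1$ *FFT-based* if $\widehat S_1$ is block circulant with circulant blocks (BCCB). We call $P_2$ FFT-based if $\widehat S_2$ is a $2\times2$ array of BCCB matrices.

**Theorem 2.1.** *Let $n$ be a multiple of four, and let $A$ average four horizontally consecutive pixels. Let $\beta>0$, $0<w_-<w_+<1$ and $\kappa=w_+/w_->3$. For each $l\in\{1,2\}$ there are weights in $[w_-,w_+]$ and a right-hand side $\mathbf r\neq0$ with the following property. For every FFT-based $P_l$, the PCG iterates started from zero satisfy*

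$$\frac{\|\mathbf d_k-\mathbf d\|_H}{\|\mathbf d\|_H}\ge\frac{1-w_+}{6}\,\rho^k\quad(1\le k\le n/2),\qquad \rho=\frac{\sqrt{\kappa/3}-1}{\sqrt{\kappa/3}+1}.$$

**Proof.** For $l=1$ put $Z=W$ and $z_\pm=w_\pm$. For $l=2$ put $Z=\Psi$ and $z_\pm=w_\pm/(1-w_\pm)$. Let $a=(z_++z_-)/2$ and $b=(z_+-z_-)/2$. Give $Z$ the entry $z_-$ on all vertical differences, and the entry

$$a+b(-1)^i\cos(2\pi j/n)$$

on the difference between pixels $(i,j)$ and $(i+1,j)$. Let $\chi(0),\chi(1),\dots$ be the periodic sequence $1,1,-1,-1,\dots$. Take $\mathbf r=(f,0)$ with $f(i,j)=\chi(i)$.

Let $x$ and $x_k$ be the first blocks of $\mathbf d$ and $\mathbf d_k$. The first decomposition gives

$$Sx=f,\qquad\|\mathbf d\|_H=\|x\|_S,\qquad\|\mathbf d_k-\mathbf d\|_H\ge\|x_k-x\|_S.$$

*The iterates.* Consider the degree of an array as a trigonometric polynomial in $2\pi j/n$. A BCCB matrix does not raise it, and multiplication by $Z$ raises it by at most one. For $l=1$, the vector $x_k$ lies in the span of $(\widehat S_1^{-1}S)^t\widehat S_1^{-1}f$, $0\le t<k$, and $S$ is affine in $Z$. For $l=2$, all blocks of $P_2^{-1}$ are BCCB, and $H$ is affine in $Z$. In both cases $x_k$ has degree at most $k-1$.

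*The solution.* The matrix $A$ annihilates every array $\chi(i)u(j)$, and the horizontal differences of such an array vanish for even $i$. Hence $x(i,j)=\chi(i)u(j)/\beta$, where

$$Tu=\mathbf 1,\qquad T=2\operatorname{diag}(w(j))+w_-\Delta.$$

Here $w(j)$ is the horizontal weight for odd $i$. The matrix $\Delta$ is the periodic second-difference matrix, with eigenvalues $\delta_t=4\sin^2(\pi t/n)$.

Put $z(j)=a-b\cos(2\pi j/n)$. Let $y=u$ if $l=1$ and $y=u/(1+z)$ if $l=2$. Then $2zy+w_-\Delta u=\mathbf 1$. For $t\ne0$, the normalized Fourier coefficients satisfy $\hat u_t=c_t\hat y_t$, where $c_t=1$ if $l=1$ and $c_t=(1+w_-\delta_t/2)^{-1}$ if $l=2$. Thus $c_t\in[1/3,1]$. Since $\delta_0=0$, we obtain, with indices modulo $n$,

$$(2a+\epsilon_t)\hat y_t-b(\hat y_{t-1}+\hat y_{t+1})=\begin{cases}1,&t=0,\\0,&t\ne0,\end{cases}\qquad 0\le\epsilon_t\le4z_-.$$

The matrix of this system is an irreducible, strictly diagonally dominant M-matrix, so $\hat y_t>0$. With $\kappa'=z_+/z_-\ge\kappa$ we have

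$$b(\rho+\rho^{-1})\ge z_-\frac{(\kappa'-1)(\kappa'+3)}{\kappa'-3}\ge z_-(\kappa'+5)=2a+4z_-.$$

Therefore $\rho^t\hat y_0$ is a subsolution on $0\le t\le n$, and the discrete maximum principle gives $\hat y_t\ge\rho^t\hat y_0$. Also $\hat u_0=\hat y_0$ if $l=1$, and $\hat u_0\le(1+a)\hat y_0\le\hat y_0/(1-w_+)$ if $l=2$. Hence

$$\hat u_k\ge\tfrac13(1-w_+)\rho^k\hat u_0.\tag{2.2}$$

*The error.* Let $f_k(i,j)=\chi(i)\exp(2\pi\sqrt{-1}\,jk/n)$. For $k\le n/2$ we have $f_k^*x_k=0$. Moreover $f_k^*x=N\hat u_k/\beta$ and $\|x\|_S^2=N\hat u_0/\beta$.

The diagonal matrix $T_0=2\operatorname{diag}(w(j))$ satisfies $T_0\preceq T\preceq3T_0$, and the quadratic form of $T_0^{-1}$ has the same value on all Fourier modes. Thus $f_k^*S^{-1}f_k\le3\|x\|_S^2$. The Cauchy–Schwarz inequality now gives

$$\frac{\|x-x_k\|_S}{\|x\|_S}\ge\frac{\hat u_k}{\sqrt3\,\hat u_0}.$$

The result follows from (2.2) and $3\sqrt3<6$. ∎

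The dependence on $\kappa$ is of the right order, since $\widehat S_1=2A^TA+\beta w_-G^TG$ places the spectrum of $P_1^{-1}H$ in $[1,\kappa]$.

For $w_+=1/2$ and $\kappa=3n^2$, the relative error after $n/2$ iterations is still at least $1/36$. Such weights are possible for the potential $\phi(t)=\sqrt{4+t^2}$. Indeed, its weight at $v=t-\phi'(t)$ is $\phi''(t)$, which takes every value in $(0,1/2]$.

## 3. A preconditioner of linear cost

### 3.1. Assumptions and main result

We now allow general boundary conditions and difference matrices, subject to two assumptions.

**(A1)** $A$ and $G$ have at most $c_0N$ rows and norm at most $c_0$, where $c_0\ge1$. Each row is supported in a $p\times p$ window of pixels, which may wrap around the border.

**(A2)** We are given a nonzero real polynomial $q(z)=\sum_tq_tz^t$ of degree less than $p$. Its zeros lie on the unit circle and have multiplicity at most $s$, where $s\ge1$ is an integer. For all $x$,

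$$\|Qx\|\le\|Ax\|,\qquad\text{where }(Qx)(i,j)=\sum_tq_t\,x(i+t,j),\quad0\le i<n-\deg q.$$

Uniform horizontal motion blur of length $p_0$ satisfies (A2) with $q(z)=(1+z+\dots+z^{p_0-1})/p_0$ and $s=1$. This holds for zero, periodic and reflexive boundary conditions, because the rows of $Q$ are among those of $A$. Vertical motion is treated by transposing the image.

With periodic boundary conditions, (A2) also holds with $s=1$ for any fixed real kernel whose symbol satisfies $|\hat a(\xi)|\ge c\operatorname{dist}(\xi,\Xi)$ for a finite set $\Xi=-\Xi$ and some $c>0$. One gives $q$ a simple zero at $\exp(\sqrt{-1}\,\xi_1)$ for each first coordinate $\xi_1$ occurring in $\Xi$, scales $q$ down, and enlarges $p$ if necessary.

We count exact arithmetic operations and comparisons. Suppose that matrices of order $t$ are multiplied in $O(t^\tau)$ operations, $2<\tau\le3$. We consider two cases:

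$$\mathcal W=\begin{cases}N(1+\beta)^{(\tau-2)/2},&\text{case I: }\tau<2+1/s,\\ N(1+\beta)^{1/2}\log^4N,&\text{case II: }s=1,\ \tau=3.\end{cases}$$

Strassen's algorithm [22] gives case I for $s=1$, and that of Coppersmith and Winograd [23] gives it for $s=2$. All implied constants depend only on $p,c_0,q,s$ and the multiplication algorithm. In particular, they do not depend on $W$.

**Theorem 3.1.** *Assume (A1), (A2) and one of the cases I and II. There is a random symmetric matrix $X$ with*

$$0\preceq X\preceq S^{-1},\qquad\mathbb E X\succeq\tfrac13S^{-1},\tag{3.1}$$

*which can be generated in factored form and applied to a vector in $O(\mathcal W)$ operations. Consequently:*

*(a) For $0<\varepsilon\le1/2$, a vector $\tilde{\mathbf d}$ with $\mathbb E\|\tilde{\mathbf d}-\mathbf d\|_H^2\le\varepsilon^2\|\mathbf d\|_H^2$ can be computed in $O(\mathcal W\log(1/\varepsilon))$ operations.*

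*(b) With probability at least $1-1/N$, the mean of $\lceil48\ln N\rceil$ independent copies of $X$ is positive definite, and taking it as $\widehat S_1^{-1}$ places all eigenvalues of $P_1^{-1}H$ in $[1/6,1]$.*

### 3.2. Cells, tiles and segments

We work with $K=S+Q^TQ$. By (A1) and (A2),

$$S\preceq K\preceq\tfrac32S,\qquad\|K\|\le\Lambda:=(3+\beta)c_0^2.\tag{3.2}$$

Let $\iota(i)=\min\{i,n-1-i\}$. Assign pixel $(i,j)$ to the *node*

$$\big(1+\lfloor\iota(i)/p\rfloor,\ 1+\lfloor\iota(j)/p\rfloor\big)\in\mathbb Z^2.$$

This folding removes wrap-around. Each node carries at most $4p^2$ pixels. All nonempty nodes lie strictly inside $[0,m]^2$, where $m=2+\lfloor n/(2p)\rfloor$.

A *cell* is a unit square of $\mathbb Z^2$. The form $x^TKx$ is a sum of weighted squares, one for each row of $A$, $G$ and $Q$. Each square involves only pixels at the corners of some cell. Divide it equally among the at most four cells with this property. For a union $\Omega$ of cells, let $E_\Omega(x,y)$ be the resulting positive semidefinite bilinear form. We call $E_\Omega(x)=E_\Omega(x,x)$ the *energy* in $\Omega$.

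Let $h_0$ be the least power of two with $h_0\ge4\sqrt\Lambda$. Set $R_k=8(k+1)(k+2)$ in case I and $R_k=8\lceil\log_2m\rceil$ in case II. Define

$$g_0=1,\qquad g_{k+1}=R_kg_k,\qquad h_k=h_0g_k^s,\qquad\ell_k=h_kg_k.$$

Let $L$ be the first index with $\ell_L\ge m$. Then $L\le\log_2m$, so in both cases

$$\sum_{k<L}R_k^{-s}\le\tfrac18.\tag{3.3}$$

Put $a_0=0$ and $a_{k+1}=a_k+h_k\zeta_k$. The $\zeta_k$ are independent, and $\zeta_k$ is uniform on $\{0,\dots,R_k^s-1\}$.

The *level-$k$ rows* are the node rows $j\equiv a_k\pmod{h_k}$. The *level-$k$ columns* are the node columns $i\equiv0\pmod{\ell_k}$. They cut the plane into *level-$k$ tiles* of width $\ell_k$ and height $h_k$. A *level-$k$ segment* is the set of nodes on a horizontal side of such a tile, without the two corners. Each level-$(k+1)$ tile is a union of level-$k$ tiles, $R_k^{s+1}$ wide and $R_k^s$ high.

### 3.3. The subspaces

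We construct subspaces $\mathbb R^N=V_0\supset V_1\supset\dots\supset V_L$ of the form

$$V_{k+1}=\{x\in V_k:\ x|_\sigma\in Z_\sigma\text{ for each level-}k\text{ segment }\sigma\text{ on a level-}(k+1)\text{ row}\},\tag{3.4}$$

where $Z_\sigma\subset V_k|_\sigma$ is specified below. Each condition defining $V_k$ involves a single segment of lower level. This gives the following splitting property.

**(P)** Let $x\in V_k$. Keep its values on the part of one node row strictly between two consecutive level-$k$ columns, or on one node of a level-$k$ column, and set all other values to zero. The result lies in $V_k$.

Thus, within $V_k$, values on tile interiors, segments and column nodes of level $k$ can be chosen independently. We use pixel values as coordinates on column nodes, and coefficients in a basis of $V_k|_\sigma$ on a segment $\sigma$. The *boundary form* of a level-$k$ tile is its least energy over $V_k$, as a function of its boundary coordinates.

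Let $\sigma$ be a level-$k$ segment. Its *patch* $\Omega$ is the union of the two level-$k$ tiles adjacent to it. The sum of their boundary forms has a matrix

$$\begin{bmatrix}F_{\sigma\sigma}&F_{\sigma\partial}\\F_{\partial\sigma}&F_{\partial\partial}\end{bmatrix}$$

in the coordinates on $\sigma$ and on $\partial\Omega$. The block $F_{\sigma\sigma}$ is positive definite because $K$ is. Put

$$J=-F_{\sigma\sigma}^{-1}F_{\sigma\partial},\qquad D=J^TF_{\sigma\sigma}J,\qquad M=F_{\partial\partial}-D\succeq0.$$

These matrices have the following meaning. Given boundary coordinates $\gamma$, let the *harmonic extension* be the vector of least energy in $V_k|_\Omega$ with these boundary values. It equals $J\gamma$ on $\sigma$ and has energy $\gamma^TM\gamma$. Let the *localized extension* be the vector of least energy in $V_k|_\Omega$ that equals $J\gamma$ on $\sigma$ and vanishes on $\partial\Omega$. Its energy is $\gamma^TD\gamma$.

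Diagonalize $D-M$ by congruence, and let $\mathcal N$ be the span of the basis vectors with nonpositive diagonal entries. Then

$$\gamma^TD\gamma\le\gamma^TM\gamma\qquad(\gamma\in\mathcal N).\tag{3.5}$$

By Sylvester's law, $\operatorname{codim}\mathcal N$ is the number of positive eigenvalues of $D-M$. Define

$$\mathcal N^\perp=\{\gamma:\ \gamma^TM\gamma'=0\text{ for all }\gamma'\in\mathcal N\},\qquad Z_\sigma=J\mathcal N^\perp.$$

Since $M\succeq0$, the sum $\mathcal N+\mathcal N^\perp$ is the whole coordinate space. By (3.5), $J$ vanishes on $\mathcal N\cap\mathcal N^\perp$. Hence

$$\dim Z_\sigma\le\operatorname{codim}\mathcal N.\tag{3.6}$$

Finally, define $Xf$ as the minimizer of $\frac12x^TKx-f^Tx$ over $V_L$.

## 4. Spectral analysis

We first show that the condition on one segment can be met by a local correction.

**Lemma 4.1.** *Let $\sigma$ be a level-$k$ segment with patch $\Omega$, and let $x\in V_k$. There is $y\in V_k$, supported on the interior nodes of $\Omega$, such that $(x-y)|_\sigma\in Z_\sigma$ and $\|y\|_K^2\le2E_\Omega(x)$.*

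**Proof.** Let $\gamma$ be the coordinates of $x$ on $\partial\Omega$, and let $y'$ be $x|_\Omega$ minus the harmonic extension of $\gamma$. Then $y'$ vanishes on $\partial\Omega$, and

$$E_\Omega(x)=E_\Omega(y')+\gamma^TM\gamma.$$

Write $\gamma=\gamma_0+\gamma_1$ with $\gamma_0\in\mathcal N^\perp$ and $\gamma_1\in\mathcal N$. Let $y''$ be the localized extension of $\gamma_1$. By (3.5),

$$E_\Omega(y'')\le\gamma_1^TM\gamma_1\le\gamma^TM\gamma.$$

Let $y$ be $y'+y''$, extended by zero. It belongs to $V_k$ by (P). On $\sigma$ we have $x-y=J\gamma_0\in Z_\sigma$, and

$$\|y\|_K^2\le2E_\Omega(y')+2E_\Omega(y'')\le2E_\Omega(x).\qquad∎$$

**Lemma 4.2.** *The matrix $X$ satisfies (3.1).*

**Proof.** Let $\Pi_k$ be the $K$-orthogonal projector onto $V_k$. Fix $x$ and condition on $\zeta_0,\dots,\zeta_{k-1}$. This fixes $\Pi_kx$ and the level-$k$ tiles.

Apply Lemma 4.1 to $\Pi_kx$ for every segment in (3.4). The patches have no common cells, so the corrections are $K$-orthogonal, and subtracting all of them gives a vector in $V_{k+1}$. A given level-$k$ tile belongs to one of these patches with probability $2R_k^{-s}$. Therefore

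$$\mathbb E\|\Pi_kx-\Pi_{k+1}x\|_K^2\le4R_k^{-s}\|x\|_K^2.$$

The subspaces are nested, so Pythagoras' theorem and (3.3) give $\mathbb E\|x-\Pi_Lx\|_K^2\le\frac12\|x\|_K^2$. Since $XK=\Pi_L$, we obtain $0\preceq X\preceq K^{-1}$ and $\mathbb EX\succeq\frac12K^{-1}$. Now use (3.2). ∎

## 5. Computational cost

### 5.1. The dimension of the local spaces

Assumption (A2) yields a Poincaré inequality along rows.

**Lemma 5.1.** *Let $e$ be the energy of a horizontal run of $\ell\ge1$ cells, and let $x_{\rm low}$ denote the values of $x$ on its lower side. For every $g\ge1$ there is a subspace $\mathcal U$ of dimension $O(1+\ell/g)$ such that*

$$\operatorname{dist}(x_{\rm low},\mathcal U)^2\le g^{2s}e(x)\qquad\text{for all }x.$$

**Proof.** The pixels on the lower side form at most $4p$ horizontal intervals of length at most $p(\ell+1)$. Cut them into $O(1+\ell/t)$ pieces of length at most $t$. Let $\mathcal U$ consist of the vectors $u$ for which every entry of $Qu$ whose window lies within one piece is zero. Each piece contributes at most $\deg q$ dimensions.

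On each piece, choose $u$ to agree with $x$ in the first $\deg q$ entries, or in all entries if the piece is shorter. Then $x-u$ is the convolution of the corresponding entries of $Qx$ with the fundamental solution of the recurrence defined by $q$. The first $t$ terms of this solution are $O(t^{s-1})$, by the assumption on the zeros of $q$. On the piece we therefore have $\|x-u\|\le Ct^s\|Qx\|$, where $C$ is a constant and only windows within the piece are counted.

At least a quarter of the square of each such entry of $Qx$ is included in $e$. Hence $\operatorname{dist}(x_{\rm low},\mathcal U)^2\le4C^2t^{2s}e(x)$. Take $t=\lfloor g(2C)^{-1/s}\rfloor$. If this is zero, then $g=O(1)$ and we let $\mathcal U$ be the whole space. ∎

With $\ell=\ell_k$ and $g=g_k$, the lemma leaves $O(h_k)$ uncontrolled directions in each row of a patch, hence $O(h_k^2)$ in total. The next lemma reduces the total that must be kept to $O(h_k)$. Its proof uses a discrete Wronskian, which is conserved from row to row.

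**Lemma 5.2.** *For every level-$k$ segment $\sigma$, we have $\dim Z_\sigma=O(h_k)$.*

**Proof.** Write $h=h_k$ and $g=g_k$, so that $h\ge4\sqrt\Lambda\,g^s$. The vertical sides of the patch $\Omega$ carry $O(h)$ coordinates. By (3.6), it is enough to consider a subspace of boundary data vanishing on these sides, on which $D-M$ is positive definite, and to show that its dimension $\nu$ is $O(h)$.

Choose a $D$-orthonormal basis of this subspace. Let $x^1,\dots,x^\nu$ be its harmonic extensions and $y^1,\dots,y^\nu$ its localized extensions. Then

$$E_\Omega(x^a)\le1,\qquad E_\Omega(y^a,y^b)=\delta_{ab},\qquad x^a=y^a\text{ on }\sigma.\tag{5.1}$$

Number the node rows of $\Omega$ from $-h$ to $h$, so that $\sigma$ lies in row $0$. Let $e_j$ be the form of the cells between rows $j$ and $j+1$. For a vector $x$, let $x_j$ equal $x$ on row $j$ and zero elsewhere. Define $\nu\times\nu$ matrices

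$$(\Theta_j)_{ab}=e_j(y^b,x_j^a)-e_j(x^a,y_j^b),\qquad-h\le j<h.$$

*Conservation.* The form $e_{j-1}$ is symmetric and involves only rows $j-1$ and $j$. Thus

$$(\Theta_{j-1})_{ab}=-e_{j-1}(y^b,x_j^a)+e_{j-1}(x^a,y_j^b).$$

For $|j|<h$ it follows that

$$(\Theta_j-\Theta_{j-1})_{ab}=E_\Omega(y^b,x_j^a)-E_\Omega(x^a,y_j^b).$$

By (P), $x_j^a$ and $y_j^b$ belong to $V_k|_\Omega$, and they vanish on $\partial\Omega$. The second term is therefore zero, by minimality of $x^a$. The first is zero for $j\ne0$, by minimality of $y^b$. For $j=0$ the first term equals

$$E_\Omega(y^b,y_0^a)=E_\Omega(y^b,y^a)=\delta_{ab}.$$

Hence

$$\Theta_j-\Theta_{-1-j}=I_\nu\qquad(0\le j<h).\tag{5.2}$$

*Splitting.* Apply Lemma 5.1 to each $e_j$. We obtain subspaces $\mathcal U_j$ of dimension at most $\mu$, where $\mu=O(1+\ell_k/g)=O(h)$. Let $\tilde x_j^a$ and $\tilde y_j^b$ be the components of $x_j^a$ and $y_j^b$ orthogonal to $\mathcal U_j$. Then $\Theta_j$ is the sum of a matrix of rank at most $2\mu$ and the matrix

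$$(Y_j)_{ab}=e_j(y^b,\tilde x_j^a)-e_j(x^a,\tilde y_j^b).$$

By (3.2) and Lemma 5.1,

$$e_j(\tilde x_j^a)\le\Lambda\|\tilde x_j^a\|^2\le\Lambda g^{2s}e_j(x^a),$$

and the same holds for $y^b$. Put $\alpha_j=\sum_ae_j(x^a)$ and $\alpha_j'=\sum_be_j(y^b)$. The nuclear norm satisfies $\|B^TC\|_*\le\|B\|_F\|C\|_F$. Applying this after factoring the positive semidefinite form $e_j$, we get

$$\|Y_j\|_*\le2\sqrt\Lambda\,g^s\sqrt{\alpha_j\alpha_j'}\le\frac h4(\alpha_j+\alpha_j').$$

By (5.1), $\sum_j(\alpha_j+\alpha_j')\le2\nu$. Therefore

$$\sum_{j=-h}^{h-1}\|Y_j\|_*\le\frac{h\nu}2.\tag{5.3}$$

*Conclusion.* By (5.2), $Y_j-Y_{-1-j}$ differs from $I_\nu$ by a matrix of rank at most $4\mu$. It acts as the identity on a subspace of dimension at least $\nu-4\mu$, so its nuclear norm is at least $\nu-4\mu$. Summing over $0\le j<h$ and using (5.3) gives $h(\nu-4\mu)\le h\nu/2$. Hence $\nu\le8\mu=O(h)$. ∎

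### 5.2. The operation count

A symmetric matrix of order $t$, possibly singular, can be reduced by a permuted unit triangular congruence to block diagonal form, with blocks of order at most two, in $O(t^\tau)$ operations [24]. This provides the inverses and the diagonalization in Section 3.3. Applied to Gram matrices, it also provides the null spaces and bases.

**Lemma 5.3.** *The matrix $X$ can be factored and applied in $O(\mathcal W)$ operations.*

**Proof.** To *merge* adjacent rectangles means to add their boundary forms and eliminate the coordinates that become interior. The pivot blocks are positive definite because $K$ is. We process only tiles that overlap $[0,m]^2$.

If $L=0$, ordinary nested dissection costs $O(m^\tau)=O(Nh_0^{\tau-2})$. Otherwise, we obtain the boundary form of each level-$0$ tile by recursively merging its quarters. This costs $O(h_0^\tau)$ per tile and $O(Nh_0^{\tau-2})$ in total.

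Consider the passage from level $k<L$ to level $k+1$, and write $R=R_k$. Since $h_k\le\ell_k<m$, there are $O(T_k)$ level-$k$ tiles, where $T_k=m^2/(\ell_kh_k)$.

For $k\ge1$, a level-$k$ segment consists of $R_{k-1}^{s+1}$ restricted segments of level $k-1$ and the nodes between them. By Lemma 5.2 it has

$$O(R_{k-1}^{s+1}h_{k-1})=O(R_{k-1}h_k)=O(h_{k+1})$$

coordinates. Thus every level-$k$ boundary form has order $O(h_{k+1})$, and this also holds for $k=0$. We perform three steps.

1. For each segment in (3.4), compute a basis of $Z_\sigma$ and restrict the two adjacent boundary forms to it. This costs $O(T_kh_{k+1}^\tau)$.
2. Within each level-$(k+1)$ tile, merge every vertical stack of level-$k$ tiles, one tile at a time. All matrices have order $O(h_{k+1})$, so this also costs $O(T_kh_{k+1}^\tau)$.
3. Merge the stacks of each level-$(k+1)$ tile along a balanced binary tree.

After step 1, a group of $t$ adjacent stacks has $O(h_{k+1}+th_k)$ boundary coordinates. A level-$(k+1)$ tile contains at most $u=\min\{R^{s+1},\lceil m/\ell_k\rceil\}$ stacks. Step 3 therefore costs $O(h_{k+1}^\tau+u^{\tau-1}h_k^\tau)$ per stack. Since $h_k/m\le2/u$, the number of stacks is

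$$O\Big(\frac m{\ell_k}\Big(1+\frac m{h_{k+1}}\Big)\Big)=O\big(T_k(u^{-1}+R^{-s})\big).$$

From $u\le R^{s+1}$, $s\ge1$ and $2<\tau\le3$ we get $u^{\tau-2}\le R^{s\tau}$ and $R^{-s}u^{\tau-1}\le R^{s\tau}$. Hence step 3 costs $O(T_kh_{k+1}^\tau)$ as well.

At level $L$ the tiles form a single column whose vertical sides carry no pixels. The remaining system is block tridiagonal with blocks of order $O(uh_{L-1})$, where $u$ is taken for $k=L-1$. Its factorization obeys the same bound as the last step 3.

The total cost is thus

$$O\Big(Nh_0^{\tau-2}\Big[1+\sum_{k<L}R_k^{s\tau}\,g_k^{\,s(\tau-2)-1}\Big]\Big).$$

In case I, the exponent of $g_k$ is negative, $g_k\ge16^k$, and $R_k$ grows polynomially. The sum is then bounded. In case II, the exponent is zero and the sum is $O(\log^4N)$. Since $h_0=O(\sqrt{1+\beta})$, the total is $O(\mathcal W)$.

An eliminated coordinate is never involved in a later condition (3.4). The procedure is therefore an exact elimination for the minimization over $V_L$. To compute $Xf$, apply the same eliminations and restrictions to $f$ and substitute back. Each dense step is then replaced by matrix–vector operations of the same order. ∎

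**Proof of Theorem 3.1.** The first assertion follows from Lemmas 4.2 and 5.3. Put $B=S^{1/2}XS^{1/2}$, so that $0\preceq B\preceq I$ and $\mathbb EB\succeq I/3$.

For (a), write $\mathbf r=(r_1,r_2)$, and let $f=r_1-H_{12}H_{22}^{-1}r_2$ and $x=S^{-1}f$. Starting from $x_0=0$, iterate

$$x_{t+1}=x_t+X_t(f-Sx_t)$$

with independent copies $X_t$ of $X$. Since $(I-B)^2\preceq I-B$, we have

$$\mathbb E\|x_t-x\|_S^2\le(2/3)^t\|x\|_S^2.$$

The vector $\tilde{\mathbf d}=(x_t,\,H_{22}^{-1}(r_2-H_{21}x_t))$ satisfies $\|\tilde{\mathbf d}-\mathbf d\|_H=\|x_t-x\|_S$. As $\|x\|_S\le\|\mathbf d\|_H$, it suffices to take $t=O(\log(1/\varepsilon))$.

For (b), we use the matrix Chernoff inequality [25]. It states that if $B_1,\dots,B_t$ are independent matrices of order $N$ with $0\preceq B_i\preceq I$ and $\sum_i\mathbb EB_i\succeq\lambda I$, then

$$\Pr\Big\{\lambda_{\min}\Big(\sum_iB_i\Big)\le\lambda/2\Big\}\le Ne^{-\lambda/8}.$$

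Take $t=\lceil48\ln N\rceil$ and $\lambda=t/3$. With probability at least $1-1/N$, the spectrum of $\widehat S_1^{-1}S$ lies in $[1/6,1]$. By (2.1), $P_1^{-1}H$ is similar to $\operatorname{diag}(\widehat S_1^{-1}S,I)$. ∎

## 6. Concluding remarks

Fix the regularization parameter, a small error tolerance, and a periodic motion blur of length four. In either block decomposition, PCG with the best FFT-based Schur complement can require $\Omega(N^{3/2})$ operations. The randomized approximation of Section 3 solves the same systems in $O(N)$ operations with Strassen's multiplication, which is the order of the size of the solution.

The upper bounds concern one Newton system in exact arithmetic. We have not analyzed rounding errors or tested the method, and its constants depend on the blur length and have not been optimized. Assumption (A2) does not cover out-of-focus blur or two-dimensional box blur, whose symbols vanish on curves that are not contained in finitely many parallel lines. We leave open whether linear cost is possible for those blurs.

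## References

[1] Y.-M. Huang, D.-Y. Lu, On decomposition-based block preconditioned iterative methods for half-quadratic image restoration, J. Comput. Appl. Math. 237 (2013) 162–170.

[2] D. Geman, C. Yang, Nonlinear image recovery with half-quadratic regularization, IEEE Trans. Image Process. 4 (1995) 932–946.

[3] M. Nikolova, M.K. Ng, Analysis of half-quadratic minimization methods for signal and image recovery, SIAM J. Sci. Comput. 27 (2005) 937–966.

[4] Z.-Z. Bai, Y.-M. Huang, M.K. Ng, Block-triangular preconditioners for systems arising from edge-preserving image restoration, J. Comput. Math. 28 (2010) 848–863.

[5] Z.-Z. Bai, Y.-M. Huang, M.K. Ng, X. Yang, Preconditioned iterative methods for algebraic systems from multiplicative half-quadratic regularization image restorations, Numer. Math. Theory Methods Appl. 3 (2010), doi:10.4208/nmtma.2010.m9014.

[6] Z.-J. Bai, M. Donatelli, S. Serra-Capizzano, Fast preconditioners for total variation deblurring with anti-reflective boundary conditions, arXiv:1011.5964.

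[7] A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345–363.

[8] R.J. Lipton, D.J. Rose, R.E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979) 346–358.

[9] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, 2026, github.com/openai/math.

[10] D.A. Spielman, S.-H. Teng, Nearly-linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, arXiv:cs/0607105.

[11] R. Kyng, P. Zhang, Hardness results for structured linear systems, arXiv:1705.02944.

[12] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[13] S. Serra Capizzano, E. Tyrtyshnikov, Any circulant-like preconditioner for multilevel matrices is not superlinear, SIAM J. Matrix Anal. Appl. 21 (1999) 431–439.

[14] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

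[15] K.L. Ho, L. Ying, Hierarchical interpolative factorization for elliptic operators: differential equations, Comm. Pure Appl. Math. 69 (2016) 1415–1451.

[16] L. Cambier, C. Chen, E.G. Boman, S. Rajamanickam, R.S. Tuminaro, E. Darve, An algebraic sparsified nested dissection algorithm using low-rank approximations, SIAM J. Matrix Anal. Appl. 41 (2020) 715–746.

[17] I. Babuška, R. Lipton, Optimal local approximation spaces for generalized finite element methods with application to multiscale problems, Multiscale Model. Simul. 9 (2011) 373–406.

[18] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, R. Scheichl, Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps, Numer. Math. 126 (2014) 741–770.

[19] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, J. ACM 45 (1998) 753–782.

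[20] R.M. Gower, P. Richtárik, Randomized iterative methods for linear systems, SIAM J. Matrix Anal. Appl. 36 (2015) 1660–1690.

[21] M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003) 1–28.

[22] V. Strassen, Gaussian elimination is not optimal, Numer. Math. 13 (1969) 354–356.

[23] D. Coppersmith, S. Winograd, Matrix multiplication via arithmetic progressions, J. Symbolic Comput. 9 (1990) 251–280.

[24] J.-G. Dumas, C. Pernet, Symmetric indefinite triangular factorization revealing the rank profile matrix, in: Proc. ISSAC 2018, ACM, 2018.

[25] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.
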